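\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The uniform value and the price of an unknown horizon for stable, uniformly convex-concave stochastic linear quadratic games with regime switching}
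\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} This paper asks how well a zero-sum stochastic linear quadratic (SLQ) differential game with Markovian regime switching can be played by someone who sees the state and the regime but does not know the horizon $T$. We assume that the uncontrolled system is $L^2$-stable and that the payoff is uniformly convex-concave. These conditions give the turnpike property. Even so, when a certain index $\gamma$ exceeds one, the stationary Riccati feedback can be made to lose an arbitrarily large amount at every large horizon. We prove that the game nevertheless has a uniform value, secured by nonlinear feedbacks. If $\gamma>1$ and the additive noise is nondegenerate, no linear feedback secures it, and we find the smallest possible regret in two cases. It is of order $\log T$ when the noise is purely additive. It is $T^{2/\kappa+o(1)}$ when there is also uncontrolled elliptic multiplicative noise and the opponent can act in every direction. Here $\kappa>2$ is the critical exponent of a nonlinear system coupled through the regimes.

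\medskip
\noindent{\bf Keywords:} Zero-sum stochastic differential games; Linear quadratic; Uniform value; Turnpike property; Coupled Riccati equations; Regime switching.

\section{Introduction}\label{sec1}

Let $(\Omega,\mathcal F,\mathbb F,\PP)$ be a filtered probability space. It carries an $\mathbb F$-Brownian motion $W=(W_0,W_1,\dots,W_d)$, where $W_0$ is $n$-dimensional and the other components are scalar. It also carries an irreducible $\mathbb F$-Markov chain $\alpha$ on $\mathcal S=\{1,\dots,L\}$ with generator $\Pi=(\pi_{ij})$. Given $\mathcal F_t$, the futures of $W$ and $\alpha$ are then independent. For a square-integrable, progressively measurable control pair $u=(u_1,u_2)$, the state $X\in\mathbb R^n$ solves
\begin{equation}\label{state}
dX=(AX+Bu)\,dt+\sum_{k=1}^d(C_kX+D_ku)\,dW_k+\sigma\,dW_0,\qquad X(0)=x,\quad\alpha_0=i,
\end{equation}
where $B=(B_1,B_2)$ and all coefficients are evaluated at $\alpha_t$. Player 1 minimizes, and Player 2 maximizes,
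\begin{equation}\label{payoff}
J_T\triangleq\E\int_0^Tf(X,u,\alpha_t)\,dt,\qquad f(x,u,i)\triangleq\la Q(i)x,x\ra+2\la S(i)x,u\ra+\la R(i)u,u\ra ,
\end{equation}
with $Q(i)$ and $R(i)$ symmetric. A probability space of this kind, together with $u$ and $X$, is called a \emph{play} from $(x,i)$. For $d=1$ and $\sigma=0$ this is the game of Li, Wu and Zhang \cite{LWZ}. The additive noise keeps the state from dying out, so that the payoff can grow linearly in $T$.

We work under the two assumptions of \cite{LWZ}, uniform convexity-concavity (A1) and stability (A2), which are recalled in Section \ref{sec2}. If both players know $T$, the game has a value $V_T(x,i)$ and a saddle point in linear feedbacks. The turnpike theorem says that, away from the terminal time, these feedbacks are exponentially close to a stationary feedback $\Theta_\infty(\alpha)X$. This suggests that a player can ignore the horizon. The theorem, however, only compares equilibrium paths. It does not say what a player can guarantee against an opponent who deviates.

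A \emph{strategy} of Player 1 is a measurable nonanticipative functional $\varphi(t,X,\alpha)$ of the paths of the state and the regime. It may have any memory, but it sees neither $W$ nor $u_2$. A play is \emph{consistent} with $\varphi$ if $u_1(t)=\varphi(t,X,\alpha)$. All strategies are required to be admissible: on every finite interval, and against every feedback $u_2=G(t,\alpha_t)X$ with $G$ bounded and measurable, there is a consistent play, unique in law. For a fixed initial pair, the \emph{regret} of $\varphi$ is
\[
\Reg_T(\varphi)\triangleq\sup\{J_T:\text{ plays consistent with }\varphi\}-V_T(x,i).
\]
We also set
\[
\Reg_T^*(\varphi)\triangleq\sup_{T/2\le\tau\le T}\Reg_\tau(\varphi),\qquad
\mathcal P(T)\triangleq\inf_\varphi\Reg^*_T(\varphi).
\]
Thus $\mathcal P(T)$ is the price of knowing the horizon only up to a factor of two. The definitions and results for Player 2 follow by exchanging the players and replacing $f$ by $-f$.

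\medskip
\textbf{Problem (U).} Find one strategy $\varphi$, independent of $T$, with $\Reg_T(\varphi)=o(T)$, and determine the growth of $\mathcal P(T)$.
\medskip

If both players have such strategies, each guarantees $\lambda=\lim V_T/T$ per unit time, up to any prescribed error, in all sufficiently long games at once. Then $\lambda$ is the \emph{uniform value} in the sense of Mertens and Neyman \cite{MN}. We prove that it exists under (A1)--(A2). We also define two numbers $\gamma\ge0$ and $\kappa>2$ from the stationary closed loop, and prove under (A1)--(A2) that
\begin{equation}\label{main}
\begin{cases}
\mathcal P(T)=O(1)&\text{if }\gamma<1,\\
\mathcal P(T)\asymp\log T&\text{if $\gamma>1$ and (A3) holds},\\
\mathcal P(T)=T^{2/\kappa+o(1)}&\text{if $\gamma>1$ and (A4) holds}.
\end{cases}
\end{equation}
Condition (A3) says that the noise is additive and nondegenerate. Condition (A4) says that there is, in addition, uncontrolled elliptic multiplicative noise, and that $B_2$ has rank $n$. The upper bounds come from strategies that know nothing about $T$.

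Finite-horizon zero-sum SLQ games were studied by Mou and Yong \cite{MY}, Sun and Yong \cite{SY14} and Sun \cite{Sun}. The infinite-horizon theory is developed in \cite{SYZ} and, with regime switching, in \cite{WLXZ}. There the state is required to be square integrable on the half-line, so that terminal effects disappear. The turnpike property was proved for SLQ control by Sun, Wang and Yong \cite{SWY}, for zero-sum games by Sun and Yong \cite{SY25}, and for games with regime switching in \cite{LWZ}. The last two papers are the closest to this one. For deterministic infinite-horizon games, Mageirou \cite{Mag} and Jacobson \cite{Jac} had already observed that the stationary Riccati feedbacks need not be in equilibrium.

The uniform value is a standard solution concept for stochastic games with bounded payoffs; see \cite{MN} and, for continuous time and later developments, \cite{Ney17,Ney26}. The cost of an unknown horizon has also been studied in online learning \cite{LS}. With bounded payoffs, a final time interval of fixed length matters only by a constant. In an SLQ game it can cause an unbounded loss. To our knowledge, neither the existence of a uniform value under (A1)--(A2) nor the rates in \eqref{main} were known, even for a single regime.

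The contributions are as follows.
\begin{enumerate}
\item Under (A1)--(A2) the game has a uniform value (Theorem \ref{thm-uniform}). The noise may be degenerate and may depend on both controls. For the homogeneous game of \cite{LWZ}, the total payoff $V_\infty(x,i)$ itself is guaranteed up to any error at all large horizons.
\item The turnpike property does not give this conclusion. If $\gamma>1$, the stationary Riccati feedback has infinite regret at every large horizon. If moreover $\sigma$ is invertible, every linear feedback has $\Reg_T^*\ge cT$ (Theorem \ref{thm-linear}). Without (A1)--(A2), the Riccati equations can converge exponentially to a stabilizing solution while no uniform value exists (Example \ref{ex-none}).
\item We prove \eqref{main}, with lower bounds that hold for strategies with arbitrary memory (Theorem \ref{thm-price}). Every exponent in $(0,1)$ occurs. For $\gamma=1$, and for $\gamma>1$ outside (A3) and (A4), we obtain only upper bounds on $\mathcal P(T)$.
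\end{enumerate}

Several ideas in the proofs have precedents. Our strategies move slowly through a family of auxiliary games, as those of \cite{MN} move through discounted games. Scheduling a Riccati gain by the size of the state is known from saturated control \cite{Meg}. The statistic in Theorem \ref{thm-upper} is modelled on quickest detection \cite{Shi}, and the lower bounds use a change of measure in the spirit of \cite{LR}.

Section \ref{sec2} collects the facts on Riccati equations and defines $\gamma$ and $\kappa$. Section \ref{sec3} treats linear feedbacks. Section \ref{sec4} constructs the nonlinear strategies, and Section \ref{sec5} proves the sharp rates.

\section{Preliminaries}\label{sec2}

We write $\mathcal D(\mathbb S^n)$ for the set of $L$-tuples of symmetric $n\times n$ matrices, and $|\sigma|=\max_i|\sigma(i)|$. The letters $K,c,\mu$ denote positive constants that may change from line to line. They never depend on $T$. In Section \ref{sec3} and in the lower bounds of Section \ref{sec5} they may depend on $x$, but not on the strategy. The argument $\alpha_t$ is often omitted.

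The following assumptions concern the game with $\sigma=0$, in the natural filtration of $(W,\alpha)$. They are in force everywhere except in Example \ref{ex-none}.

\medskip
\textbf{(A1).} For some $\delta>0$, all $T>0$ and all plays from $(0,i)$, $i\in\mathcal S$,
\[
J_T\ge\delta\,\E\int_0^T|u_1|^2dt\quad\text{if }u_2=0,\qquad
J_T\le-\delta\,\E\int_0^T|u_2|^2dt\quad\text{if }u_1=0.
\]

\textbf{(A2).} The uncontrolled system is $L^2$-stable. Equivalently, $\E|X(t)|^2\le Ke^{-\mu t}|x|^2$ when $u=0$.

\begin{remark}
A substitution $u=G(\alpha)X+u'$ changes neither the available strategies nor their regrets. Hence our regret bounds apply whenever (A1)--(A2) hold after such a substitution, even if the original system is unstable.
\end{remark}

For $\Gamma\in\mathcal D(\mathbb S^n)$, define $H$ and its coefficient matrices $\mathcal M,\mathcal L,\mathcal N$ by
\begin{align*}
H(\Gamma;x,u,i)&\triangleq f(x,u,i)+2\la\Gamma(i)x,Ax+Bu\ra+\sum_k\la\Gamma(i)(C_kx+D_ku),C_kx+D_ku\ra+\sum_j\pi_{ij}\la\Gamma(j)x,x\ra\\
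&=\la\mathcal M(\Gamma,i)x,x\ra+2\la\mathcal L(\Gamma,i)u,x\ra+\la\mathcal N(\Gamma,i)u,u\ra .
\end{align*}
We call $\Gamma$ \emph{regular} if the diagonal blocks of $\mathcal N$ satisfy $\mathcal N_{11}>0>\mathcal N_{22}$ in every regime. Then $\mathcal N$ is invertible. With $\Theta(\Gamma)\triangleq-\mathcal N^{-1}\mathcal L^\top$ and $F(\Gamma)\triangleq\mathcal M-\mathcal L\mathcal N^{-1}\mathcal L^\top$, we have
\begin{equation}\label{square}
H(\Gamma;x,u,i)=\la F(\Gamma)x,x\ra+\la\mathcal N(\Gamma)(u-\Theta(\Gamma)x),u-\Theta(\Gamma)x\ra .
\end{equation}
The two blocks of $\Theta$ are denoted by $\Theta_1$ and $\Theta_2$. For a $C^1$ function $\Gamma(\cdot)$, It\^o's formula gives, in every play,
\begin{equation}\label{ito}
\E\int_a^bf\,dt+\Big[\E\la\Gamma(t,\alpha_t)X(t),X(t)\ra\Big]_a^b
=\E\int_a^b\big[H(\Gamma;X,u,\alpha)+\la\dot\Gamma X,X\ra+\tr(\sigma^\top\Gamma\sigma)\big]dt .
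\end{equation}

\begin{lemma}\label{lem-stable}
Consider $dZ=(\mathsf AZ+b)\,dt+\sum_{k\ge1}(\mathsf C_kZ+b_k)\,dW_k+b_0\,dW_0$ on $[0,T]$, where $\mathsf A,\mathsf C_k$ are functions of $(t,\alpha_t)$ bounded by $K$. Suppose that the unforced solution from any $(s,y,j)$ satisfies $\E|Z(t)|^2\le Ke^{-\mu(t-s)}|y|^2$. Then, with $K'$ independent of $T$,
\[
\E|Z(t)|^2+\E\int_s^t|Z|^2\le K'\Big[\E|Z(s)|^2+\E\int_s^t\Big(|b|^2+\sum_{k\ge0}|b_k|^2\Big)\Big],\qquad s\le t\le T.
\]
\end{lemma}
\begin{proof}
Let $\la Y(s,j)y,y\ra=\E[|Z(T)|^2+\int_s^T|Z|^2]$ for the unforced solution. Then $cI\le Y\le K'I$; the lower bound holds because the coefficients are bounded. Without forcing, the drift of $\la YZ,Z\ra$ is $-|Z|^2$. Apply It\^o's formula to the forced solution and use Young's inequality.
\end{proof}

For $d=1$, parts (i) and (iii) of the next result are in \cite{LWZ}; see also \cite{Sun,SY25}. We include a proof because we need several Brownian motions. The argument of $P$ is the time to go.

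\begin{proposition}\label{prop-ric}
Let (A1)--(A2) hold.
\begin{description}
\item[(i)] The equation $\dot P=F(P)$, $P(0)=0$, has a bounded solution on $[0,\infty)$ with $\mathcal N_{11}(P)\ge\delta I$ and $\mathcal N_{22}(P)\le-\delta I$.
\item[(ii)] The closed loop with gain $\Theta(P(T-t))$ satisfies the hypotheses of Lemma \ref{lem-stable}, uniformly in $T$.
\item[(iii)] There is exactly one regular $P_\infty$ with $F(P_\infty)=0$ whose gain $\Theta_\infty\triangleq\Theta(P_\infty)$ is $L^2$-stabilizing. Moreover, $|P(T)-P_\infty|+|\Theta(P(T))-\Theta_\infty|\le Ke^{-\mu T}$.
\end{description}
\end{proposition}
\begin{proof}
Take $\sigma=0$ and the natural filtration. For $T\le\infty$, write $J_T=\la\mathsf M_Tu,u\ra+2\la\mathsf K_Tx,u\ra+\la\mathsf O_Tx,x\ra$. By (A2) these operators are bounded uniformly in $T$, and (A1) extends to $T=\infty$. By (A1), $\la\mathsf M_Tu,(u_1,-u_2)\ra\ge\delta\|u\|^2$. So $J_T$ has at most one critical point, and its norm is at most $K|x|$.

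Constant controls on short intervals show that $R_{11}\ge\delta I$ and $R_{22}\le-\delta I$, so $0$ is regular. Let $T$ lie in the maximal interval on which $P$ exists and is regular. By \eqref{square}--\eqref{ito},
\[
J_T=\la P(T,i)x,x\ra+\E\int_0^T\la\mathcal N(P(T-t))y,y\ra dt,\qquad y\triangleq u-\Theta(P(T-t))X .
\]
The control with $y=0$ is therefore critical. Hence $|P(T)|\le K$, and $\E\int_0^T|X|^2\le K|x|^2$ along the closed loop. Next take $x=0$ and $u_2=0$, let $u_1$ be a constant vector $e$ on $[0,\eps]$, and let $y_1=0$ afterwards. This gives
\[
\delta\eps|e|^2\le J_T\le\eps\la\mathcal N_{11}(P(T),i)e,e\ra+o(\eps).
\]
The same argument applies to $\mathcal N_{22}$. So $P$ stays in a compact set of regular points, which proves (i).

Along the closed loop, $g(t)=\E|X(t)|^2$ satisfies $\dot g\le Kg$. By the Markov property it also satisfies $\int_t^Tg\le Kg(t)$. Thus $g(t')\le Kg(t)$ for $t\le t'$, and then $(t'-t)g(t')\le Kg(t)$. So $g$ halves within a fixed time, which proves (ii).

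The derivative of $F$ at $\Gamma$ is the Lyapunov operator of the closed loop with gain $\Theta(\Gamma)$. Hence $\E\la\dot P(T-t)X(t),X(t)\ra$ is constant along the closed loop, and $|\dot P(T)|\le Ke^{-\mu T}$ by (ii). The limit $P_\infty$ is regular, solves $F=0$, and inherits stability from (ii). For any solution with these properties, the closed-loop control is a critical point of $J_\infty$ with payoff $\la P_\infty(i)x,x\ra$. This gives uniqueness.
\end{proof}

For general $\sigma$, the value is $V_T(x,i)=\la P(T,i)x,x\ra+\E\int_0^T\tr(\sigma^\top P(T-t)\sigma)\,dt$. Indeed, every play satisfies
\begin{equation}\label{finite}
J_T-V_T=\E\int_0^T\la\mathcal N(P(T-t))y,y\ra dt,\qquad y=u-\Theta(P(T-t))X .
\end{equation}
In particular, regrets are nonnegative. Proposition \ref{prop-ric} gives
\begin{equation}\label{value}
V_T=\la P_\infty(i)x,x\ra+\E\int_0^T\tr(\sigma^\top P_\infty\sigma)\,dt+O(e^{-\mu T}|x|^2+|\sigma|^2).
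\end{equation}
Hence $V_T=\lambda T+O(1)$, where $\lambda\triangleq\sum_j\bar\pi_j\tr(\sigma(j)^\top P_\infty(j)\sigma(j))$ and $\bar\pi$ is the invariant law of $\alpha$.

Put $N=\mathcal N(P_\infty)$, $\hat A=A+B\Theta_\infty$ and $\hat C_k=C_k+D_k\Theta_\infty$. In any play, the \emph{turnpike} $\bar X$ is the solution of \eqref{state} under the feedback $\Theta_\infty$, with the same $x$, $W$ and $\alpha$. The \emph{deviation} is $v\triangleq u-\Theta_\infty X$. The difference $Z\triangleq X-\bar X$ solves
\begin{equation}\label{Z}
dZ=(\hat AZ+Bv)\,dt+\sum_{k}(\hat C_kZ+D_kv)\,dW_k,\qquad Z(0)=0 .
\end{equation}
By Lemma \ref{lem-stable}, \eqref{ito} and \eqref{value},
\begin{gather}
\E|Z(t)|^2+\E\int_s^t|Z|^2\le K\Big[\E|Z(s)|^2+\E\int_s^t|v|^2\Big],\label{Zest}\\
J_T-V_T=-\E\la P_\infty X(T),X(T)\ra+\E\int_0^T\la Nv,v\ra dt+O(|x|^2+|\sigma|^2).\label{stat}
\end{gather}

We need two facts about $\bar X$. First, for $q=2$ and for some $q>2$,
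\begin{equation}\label{moment}
\E|\bar X(t)|^q\le K(e^{-\mu t}|x|^q+|\sigma|^q).
\end{equation}
To see this, apply It\^o's formula to the power $q/2$ of a quadratic Lyapunov function, with $q$ close to $2$. Second, if every $\sigma(j)$ is invertible, then
\begin{equation}\label{cov}
\E[\bar X(t)\bar X(t)^\top\one_{\{\alpha_t=j\}}]\ge cI,\qquad t\ge1,\ j\in\mathcal S .
\end{equation}
Indeed, let $\Psi$ be the fundamental matrix of the drift. Given $\alpha$ and $\mathcal F_{t-1}$, the covariance of $\bar X(t)$ is at least $\int_{t-1}^t\Psi(t,s)\sigma\sigma^\top\Psi(t,s)^\top ds\ge cI$. Also $\PP(\alpha_t=j)\ge c$ by irreducibility.

\begin{definition}\label{def-index}
(i) The \emph{exploitability index} $\gamma$ is the supremum of $-\E\la P_\infty(\alpha_\tau)Z(\tau),Z(\tau)\ra$ over all $\tau>0$, all initial regimes, and all solutions of \eqref{Z} with $v_1=0$ and $\E\int_0^\tau\la-N_{22}v_2,v_2\ra dt\le1$.

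(ii) Let $\mathcal W$ consist of the functions $w(x,i)$ that are smooth and positive for $x\ne0$ and satisfy $w(ax,i)=a^2w(x,i)$ for all real $a$. For $p\ge2$ set
\begin{gather*}
\mathcal A_iw\triangleq\la\hat Ax,\nabla w\ra+\tfrac12\sum_k\la\nabla^2w\,\hat C_kx,\hat C_kx\ra,\\
\mathcal G_pw(x,i)\triangleq\mathcal A_iw+\frac{p-2}{4w}\sum_k\la\hat C_kx,\nabla w\ra^2+\sum_j\pi_{ij}w(x,j).
\end{gather*}
The \emph{critical exponent} $\kappa$ is the supremum of all $p\ge2$ for which some $w\in\mathcal W$ has $\mathcal G_pw(x,i)<0$ for all $x\ne0$ and all $i$.
\end{definition}

\begin{remark}\label{rem-kappa}
A quadratic Lyapunov function shows that $\kappa\in(2,\infty]$. If $L=1$, then $\mathcal G_pw<0$ says that $w^{p/2}$ is a Lyapunov function for the $p$th moment, as in \cite{AOP}. If $n=1$, the Perron--Frobenius theorem shows that $\kappa$ is the supremum of the $p$ for which
\[
\Pi+\operatorname{diag}\Big(2\hat A(i)+(p-1)\sum_k\hat C_k(i)^2\Big)
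\]
is Hurwitz. With several regimes, $\kappa$ differs in general from the moment exponent. The operator $\mathcal G_p$ measures the unobserved Brownian noise in $L^p$, but the observed regime only in $L^2$.
\end{remark}

\section{The exploitability of linear feedbacks}\label{sec3}

The terminal term in \eqref{stat} is what an opponent can exploit. We start with two lemmas that are used again in Section \ref{sec5}.

\begin{lemma}\label{lem-test}
If $\gamma>1$, there are $\tau_*>0$, an initial regime $i_*$, and a bounded nonanticipative function $v^*$ of $(W,\alpha)$ such that the solution of \eqref{Z} with $v=(0,v^*)$ satisfies
\[
g_*\triangleq-\E\la P_\infty Z(\tau_*),Z(\tau_*)\ra+\E\int_0^{\tau_*}\la N_{22}v^*,v^*\ra dt>0 .
\]
If all $C_k$ and $D_k$ vanish, $v^*$ can be taken to be a function of $\alpha$ alone.
\end{lemma}
\begin{proof}
Some control on some probability space makes this expression positive. By \eqref{Zest} and density, it may be taken to be a bounded step process. Apply the transfer theorem \cite[Theorem 6.10]{Kal} at each step. This realizes the control, with the same joint law, as a nonanticipative function of $(W,\alpha)$ and of uniform variables independent of $(W,\alpha)$. By Fubini's theorem, positivity persists for some fixed values of these variables. If $C_k=D_k=0$, then $W$ does not appear in \eqref{Z}, and its path can be fixed as well.
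\end{proof}

\begin{lemma}\label{lem-window}
Let $\ell\ge1$ and $T\ge8\ell$, and let $\varphi$ be a strategy with $\varrho\triangleq1+\Reg^*_T(\varphi)<\infty$. Consider the \emph{reference play}, which is consistent with $\varphi$ and has $u_2=\Theta_2(P(T-t))X$. In this play $\E\int_0^{3T/4}|v|^2\le K\varrho$, and there is $t_0\in[T/2,3T/4-\ell]$ with
\begin{equation}\label{window}
\sup_{t_0\le t\le t_0+\ell}\E|Z(t)|^2+\E\int_{t_0}^{t_0+\ell}(|v|^2+|Z|^2)\,dt\le K\ell\varrho/T .
\end{equation}
The constant $K$ does not depend on $\ell$.
\end{lemma}
\begin{proof}
By \eqref{finite}, $\delta\,\E\int_0^T|y|^2\le\varrho$. Lemma \ref{lem-stable} and Proposition \ref{prop-ric}(ii) then give $\E\int_0^T|X|^2\le K(T+\varrho)$. On $[0,3T/4]$ we have $|v|\le|y|+Ke^{-\mu T/4}|X|$, and the first claim follows. By \eqref{Zest}, the integral of
\[
t\longmapsto\E|Z(t)|^2+\E\int_t^{t+\ell}|v|^2
\]
over $[T/2,3T/4-\ell]$ is at most $K\ell\varrho$. This interval has length at least $T/8$. Choose a point $t_0$ where the function is at most its average, and apply \eqref{Zest} from $t_0$.
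\end{proof}

\begin{theorem}\label{thm-linear}
Let (A1)--(A2) hold, and let $\varphi_\infty$ be the feedback $u_1=\Theta_{1,\infty}(\alpha)X$.
\begin{description}
\item[(i)] If $\gamma<1$, then $\sup_T\Reg_T(\varphi_\infty)<\infty$.
\item[(ii)] If $\gamma>1$, then $\Reg_T(\varphi_\infty)=\infty$ for every $T>\tau_*$.
\item[(iii)] If $\gamma>1$ and every $\sigma(j)$ is invertible, there are $c,T_0>0$ such that $\Reg_T^*(\varphi)\ge cT$ for all $T\ge T_0$ and every feedback $\varphi=G(t,\alpha_t)X(t)$ with $G$ measurable and locally bounded.
\end{description}
\end{theorem}
\begin{proof}
(i) In a consistent play $v_1=0$. Put $I=\E\int_0^T\la-N_{22}v_2,v_2\ra dt$ and insert $X=\bar X+Z$ in \eqref{stat}. By \eqref{Zest} and \eqref{moment},
\[
J_T-V_T\le K+K\sqrt I-(1-\gamma)I,
\]
which is bounded above.

(ii) We argue for a general $G$. Fix $t_0>0$. On the event $\{\alpha_{t_0}=i_*\}$, let Player 2 use $v_2=av^*$, shifted to $[t_0,t_0+\tau_*]$. Otherwise let $v_2=0$. Then $J_{t_0+\tau_*}$ is a quadratic polynomial in $a$. Its leading coefficient is $\PP(\alpha_{t_0}=i_*)>0$ times
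\[
g=-\E\la P_\infty Z'(\tau_*),Z'(\tau_*)\ra+\E\int_0^{\tau_*}\la Nv',v'\ra dt .
\]
Here $Z'$ solves \eqref{Z} from regime $i_*$ with input $v'=(\Delta Z',v^*)$, and $\Delta(t,j)=G(t_0+t,j)-\Theta_{1,\infty}(j)$. Suppose $\sum_j\int_0^{\tau_*}|\Delta(t,j)|^2dt\le\eta\le1$. Gronwall's inequality gives $\sup_t\E|Z'(t)|^2\le K$. Hence $\E\int|\Delta Z'|^2\le K\eta$ and $g\ge g_*-K\sqrt\eta$. So there is $\eta_0>0$ such that
\begin{equation}\label{near}
\sum_j\int_{t_0}^{t_0+\tau_*}|G(t,j)-\Theta_{1,\infty}(j)|^2dt\le\eta_0\quad\Longrightarrow\quad\Reg_{t_0+\tau_*}(\varphi)=\infty .
\end{equation}
This contains (ii).

(iii) We may assume $\varrho<\infty$. Apply Lemma \ref{lem-window} with $\ell=\max(1,\tau_*)$. If $\varrho/T$ is small, then \eqref{cov} and \eqref{window} give $\E[XX^\top\one_{\{\alpha_t=j\}}]\ge cI$ on $[t_0,t_0+\ell]$. Since $v_1=(G-\Theta_{1,\infty})X$, the sum in \eqref{near} is then at most $K\varrho/T$. But $\Reg_{t_0+\tau_*}(\varphi)$ is finite, so $\varrho/T$ is bounded below.
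\end{proof}

\begin{example}\label{ex-scalar}
Let $n=L=d=1$, $\omega\in\mathbb R$, and
\[
dX=\Big(-\frac{5+\omega^2}2X+u_1+u_2\Big)dt+\omega X\,dW_1+\sigma\,dW_0,\qquad f=u_1^2-u_2^2+4xu_2-6x^2 .
\]
For $\sigma=0$ and $u_2=0$ we have $\frac d{dt}\E X^2=-5\E X^2+2\E[Xu_1]$. This gives (A2), and also $\|X\|\le\frac25\|u_1\|$ in $L^2$ when $x=0$. Moreover $f(x,(0,u_2))\le-u_2^2/3$. So (A1) holds with $\delta=1/25$.

One computes $F(P)=-P-2$, so $P_\infty=-2$ and $\Theta_\infty=(2,0)^\top$. For $v_1=0$,
\[
\E Z(\tau)^2=\E\int_0^\tau[v_2^2-(Z-v_2)^2]\,dt .
\]
Thus $\gamma\le2$, and the choice $v_2=Z+\one_{[0,1]}$ with $\tau\to\infty$ shows that $\gamma=2$. So the stationary feedback is infinitely exploitable already for $\sigma=0$, within the setting of \cite{SY25,LWZ}. Remark \ref{rem-kappa} gives $\kappa=2+\omega^{-2}$.
\end{example}

\section{The uniform value}\label{sec4}

By (A1), the control $u_1=0$ cannot be exploited without bound, but in general it loses a fixed amount per unit time. We shall use $\Theta_{1,\infty}$ for states of ordinary size and $0$ for very large states. The transition must not create a new opportunity for Player 2. The next lemma provides gains through which it can be made.

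\begin{lemma}\label{lem-path}
There are $c_0>0$ and a smooth path $(P^s,G^s)$, $s\in[0,1]$, with $(P^0,G^0)=(P_\infty,\Theta_{1,\infty})$ and $G^1=0$, such that
\begin{equation}\label{path}
H(P^s;x,u,i)\le-c_0|u-\Theta_\infty x|^2\qquad\text{whenever }u_1=G^s(i)x .
\end{equation}
There is also a $C^1$ function $\Gamma:[0,\infty)\to\mathcal D(\mathbb S^n)$, with $\Gamma(0)=0$ and $\Gamma(t)\to P^1$ as $t\to\infty$, such that
\begin{equation}\label{last}
H(\Gamma(t);x,u,i)-\la\dot\Gamma(t,i)x,x\ra\le-c_0|u-\Theta_\infty x|^2\qquad\text{whenever }u_1=0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $f^+=f+c_0|u-\Theta_\infty x|^2$. For $x=0$ and $\sigma=0$, (A2) gives $\E\int|u-\Theta_\infty X|^2\le K\,\E\int|u|^2$. So $f^+$ satisfies (A1) with $\delta/2$ if $c_0<\delta$ is small enough.

For $s\in[0,1]$, consider the game with controls $(a,u_2)$, in which $u=((1-s)a,u_2)$ drives \eqref{state} and the running payoff is $f^+(x,u,i)+s|a|^2$. Since $\frac\delta2(1-s)^2+s>0$, this game satisfies (A1)--(A2). Let $P^s$ and $\Theta^s$ be its stabilizing solution and gain, and put $G^s=(1-s)\Theta_1^s$.

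The derivative of the algebraic Riccati equation at $P^s$ is a stable Lyapunov operator, hence invertible. Regularity and stability are open conditions. So the implicit function theorem and the uniqueness in Proposition \ref{prop-ric}(iii) show that the path is smooth. At $s=0$ the Hamiltonian of the new game at $P_\infty$ is $\la(N+c_0I)v,v\ra$, where $v=u-\Theta_\infty x$. By uniqueness, $P^0=P_\infty$ and $\Theta^0=\Theta_\infty$.

Finally, \eqref{square} for game $s$, with $a=\Theta_1^sx$, gives
\[
H(P^s;x,u,i)+c_0|u-\Theta_\infty x|^2+s|a|^2\le0 .
\]
This proves \eqref{path}. The same computation gives \eqref{last}, with $\Gamma$ the solution of the differential Riccati equation of game $1$.
\end{proof}

A \emph{threshold} with constant $\Lambda\ge1$ is a positive nonanticipative functional $r(t)$ of $(X,\alpha)$ with the following properties. Between the jumps of $\alpha$ it is absolutely continuous, with $|\dot r|\le\Lambda r$. At these jumps $\log r$ changes by at most $\Lambda$. At all times $\Lambda r\ge|\sigma|^2$.

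Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\eps\in(0,1]$ define
\begin{equation}\label{strategy}
s(x,r)\triangleq\chi\Big(\eps\Big(\log\frac{|x|^2}r-\Lambda\Big)\Big),\qquad
\varphi^r(t)\triangleq G^{s(X(t),r(t))}(\alpha_t)X(t),
\end{equation}
with $s(0,r)=0$. This is the Riccati feedback for $|X|^2\le e^\Lambda r$, and it vanishes for $|X|^2\ge e^{\Lambda+1/\eps}r$. For every threshold used below, the closed-loop equations have locally Lipschitz coefficients of linear growth between jumps. So $\varphi^r$ is admissible.

\begin{proposition}\label{prop-master}
For all $\Lambda$ and $K_0$ there are $\eps,\ell,K>0$ with the following property. Let $r$ be a threshold with constant $\Lambda$. Let $\bar r$ and $\Upsilon\ge0$ be deterministic functions, with $\Upsilon$ nondecreasing, such that in every play from $(x,i)$ and for all $t$,
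\begin{equation}\label{tail}
\E r(t)\le\bar r(t),\qquad\E\int_0^t|X|^2\one_{\{|X|^2>r\}}\le K_0\,\E\int_0^t|v|^2+\Upsilon(t).
\end{equation}
Then for every $T>0$,
\[
\Reg_T(\varphi^r)\le K\Big[\Upsilon(T)+\sup_{(T-\ell)^+\le t\le T}\bar r(t)+|x|^2\big(e^{-\mu T}+\one_{\{|x|^2>r(0)\}}\big)\Big].
\]
\end{proposition}
\begin{proof}
Fix a play consistent with $\varphi^r$.

\emph{Step 1: the long initial phase.} Let $U(x,r,i)=\la P^{s(x,r)}(i)x,x\ra$. Write $s=s(x,r)$, and let $|\log(r'/r)|\le\Lambda$. Differentiation gives
\begin{gather*}
|\nabla U-2P^sx|\le K\eps|x|,\qquad|\nabla^2U-2P^s|\le K\eps,\\
|r\,\partial_rU|+|U(x,r',j)-\la P^s(j)x,x\ra|\le K\eps|x|^2 .
\end{gather*}
All left-hand sides vanish if $|x|^2\le r$, and then $s=0$. If $|x|^2>r$, then $s\le K\eps\log(|x|^2/r)$, so
\[
|\sigma|^2\,|\nabla^2U-2P_\infty|\le K\eps r\big(1+\log(|x|^2/r)\big)\le K\eps|x|^2 .
\]
Combine these bounds with \eqref{path} and $|u|\le|v|+K|X|$. The sum of $f$ and the drift of $U(X,r,\alpha)$, including the compensator of its jumps, is at most
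\[
\tr(\sigma^\top P_\infty\sigma)-c_0|v|^2+K_1\eps\big(|v|^2+|X|^2\one_{\{|X|^2>r\}}\big),
\]
where $K_1$ is independent of $\eps$. Fix $\eps$ with $K_1\eps(1+K_0)\le c_0/2$. From now on constants may depend on $\eps$. The local martingales involved are martingales, since $|U|\le K|x|^2$, $|\nabla U|\le K|x|$ and $\E\sup_{t\le T}|X|^2<\infty$. By \eqref{tail},
\begin{equation}\label{phase1}
J_t+\E U(X(t),r(t),\alpha_t)\le U(x,r(0),i)+\E\int_0^t\tr(\sigma^\top P_\infty\sigma)-\frac{c_0}2\,\E\int_0^t|v|^2+K\Upsilon(t).
\end{equation}

\emph{Step 2: the final phase.} Replacing $(0,u_2)$ by $(u_1,u_2)$ changes $H(\Gamma(t);\cdot)$ by at most $K|u_1|(|X|+|u_1|+|u_2|)$. Also $|u_2|\le|(0,u_2)-\Theta_\infty X|+K|X|$. By \eqref{last} and Young's inequality,
\[
H(\Gamma(T-t);X,u,\alpha)-\la\dot\Gamma(T-t)X,X\ra\le K|u_1|(|X|+|u_1|)\le Kr .
\]
The last inequality holds because $|u_1|\le K|X|$, and $u_1=0$ unless $|X|^2\le e^{\Lambda+1/\eps}r$. Put $t_1=(T-\ell)^+$. Since $\Gamma(0)=0$ and $|\sigma|^2\le\Lambda r$, formula \eqref{ito} gives
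\begin{equation}\label{phase2}
J_T-J_{t_1}\le\E\la\Gamma(T-t_1)X(t_1),X(t_1)\ra+K\ell\sup_{[t_1,T]}\bar r .
\end{equation}
For $T\le\ell$ this proves the proposition, because then $|V_T|\le K(|x|^2+\ell|\sigma|^2)$.

\emph{Step 3: joining the phases.} Let $T>\ell$. Since $U=\la P^1x,x\ra$ for $|x|^2\ge e^{\Lambda+1/\eps}r$, we have
\[
\la\Gamma(\ell,i)x,x\ra\le U(x,r,i)+|\Gamma(\ell)-P^1|\,|x|^2+Kr .
\]
By \eqref{Zest} and \eqref{moment},
\[
\E|X(t_1)|^2\le K_2\Big(e^{-\mu t_1}|x|^2+|\sigma|^2+\E\int_0^{t_1}|v|^2\Big).
\]
Fix $\ell$ so that $K_2|\Gamma(\ell)-P^1|\le c_0/2$. Add \eqref{phase1} at time $t_1$ to \eqref{phase2}. The terms in $v$ then have a nonpositive sum. To conclude, use \eqref{value} and $U(x,r(0),i)\le\la P_\infty(i)x,x\ra+K|x|^2\one_{\{|x|^2>r(0)\}}$.
\end{proof}

In every play, $|X|\le2|Z|$ or $|X|\le2|\bar X|$. Therefore
\[
|X|^2\one_{\{|X|^2>r\}}\le4|Z|^2+4|\bar X|^2\one_{\{4|\bar X|^2>r\}} .
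\]
Suppose that $r$ depends only on time, on $x$ and on the path of $\alpha$. By \eqref{Zest}, the second inequality in \eqref{tail} then holds, with $K_0$ independent of $r$, for
\begin{equation}\label{exo}
\Upsilon(t)=4\,\E\int_0^t|\bar X|^2\one_{\{4|\bar X|^2>r\}}\le K\,\E\int_0^t|\bar X|^qr^{1-q/2}.
\end{equation}

\begin{theorem}\label{thm-uniform}
Let (A1)--(A2) hold, and let $q>2$ be as in \eqref{moment}. Then $\lambda$ is the uniform value of the game. More precisely, the following statements hold for each player.
\begin{description}
\item[(i)] There is a feedback $\varphi(t,X(t),\alpha_t)$ with $\Reg_T(\varphi)\le K\big(|x|^q+(1+T)^{2/q}\big)$ for all $T$ and all $(x,i)$.
\item[(ii)] For every $\eta>0$ there is a stationary feedback $\varphi(X(t),\alpha_t)$, smooth and compactly supported, with $\Reg_T(\varphi)\le\eta T+K_\eta(1+|x|^q)$ for all $T$ and all $(x,i)$.
\item[(iii)] Let $\sigma=0$. For every $(x,i)$ and $\eta>0$ there is a feedback $\varphi(t,X(t),\alpha_t)$ that guarantees the total payoff $V_\infty(x,i)=\la P_\infty(i)x,x\ra$, up to $\eta$, at all sufficiently large horizons.
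\end{description}
\end{theorem}
\begin{proof}
The assumptions are symmetric in the players, so it suffices to treat Player 1. We apply Proposition \ref{prop-master} with $\Lambda=1+|\sigma|^2$, and estimate $\Upsilon$ by \eqref{exo} and \eqref{moment}.

For (i), take $r(t)=(1+t)^{2/q}$. Then $\Upsilon(T)\le K(|x|^q+(1+T)^{2/q})$. Since $V_T=\lambda T+O(1)$, part (i) shows that $\lambda$ is the uniform value.

For (ii), take a constant $r\ge1$. The regret is at most $K(r+|x|^q+r^{1-q/2}T)$, with $K$ independent of $r$. Choose $r$ large.

For (iii), take $r(t)=r_0e^{-\beta t}$, where $r_0>|x|^2$, $0<\beta\le\min(1,\mu)$ and $\beta(q/2-1)<\mu$. The regret is at most $K(|x|^qr_0^{1-q/2}+r_0e^{-\beta T})$, with $K$ independent of $r_0$. Choose $r_0$ large and use $V_T\to V_\infty$.
\end{proof}

The next example shows that (A1)--(A2) cannot be replaced by the conclusion of the turnpike theorem.

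\begin{example}\label{ex-none}
Let $n=1$, $L=2$, $C_k=D_k=0$ and $\sigma=1$. Take $\pi_{12}=\epsilon$, $\pi_{21}=1$, $B(1)=(1,0)$, $B(2)=(0,\sqrt\eta)$ and $f=Q(i)x^2+u_1^2-u_2^2$. Put $y=P(\cdot,1)+48$ and $z=P(\cdot,2)-\log49$. We can choose $A(i)$ and $Q(i)$ so that $\dot P=F(P)$ reads
\[
\dot y=-y^2-y+\epsilon z,\qquad\dot z=\eta(z^2-z)+y .
\]
For $\epsilon<\eta$ the origin is linearly stable. So $P_\infty=(-48,\log49)$ is a stabilizing solution.

First let $\epsilon=0$. Then $0<y(t)\le y(0)e^{-t}$ if $y(0)>0$, and $z+\log(1+y)$ has derivative $\eta(z^2-z)$. This quantity equals $0$ at $P=0$, and $\log(25/7)>1.25$ at $P=P_\infty/2$. Fix a small $\eta$. At time $10$ both solutions have $0<y<0.003$. The first has $|z|<0.1$, and it converges to the origin. The second lies in $\{y>0,\ z>1.1\}$. This region is forward invariant for every $\epsilon\ge0$, and in it $z$ tends to $+\infty$ within a bounded time.

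Both behaviours persist for small $\epsilon>0$ and for nearby initial points. Fix such an $\epsilon$. Then $P(T)\to P_\infty$ exponentially, and by \eqref{finite} every finite-horizon game has a feedback saddle point.

Nevertheless, every strategy $\varphi$ has $\Reg_T(\varphi)=\infty$ for all large $T$. To see this, let $T$ and $T'-T$ be large. Let $\tilde P$ solve the Riccati equation from $P(T'-T)/2$, and let $s_*\le T-2$ be its blow-up time. For $s<s_*$, let Player 2 use the gain $0$ before $T-s$, the gain $\Theta_2(\tilde P(T-t))$ on $[T-s,T]$, and the gain $\Theta_2(P(T'-t))$ on $[T,T']$. Since $\tilde P$ is bounded below, \eqref{square}--\eqref{ito} give
\[
J_T+J_{T'}\ge2J_{T-s}+2\,\E\big[\tilde P(s,\alpha_{T-s})X(T-s)^2\big]-K_{T,T'} .
\]
By uniqueness in law, $J_{T-s}$ and $\E X(T-s)^2$ are bounded in $s$. Before $T-s$ no control acts in regime $2$. Considering the event that $\alpha=2$ throughout $[T-s-1,T-s]$, we get $\E[X(T-s)^2\one_{\{\alpha_{T-s}=2\}}]\ge c$. Letting $s\uparrow s_*$ yields $\Reg_T(\varphi)+\Reg_{T'}(\varphi)=\infty$. So the regret is finite only on a bounded set of horizons.
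\end{example}

\section{The price of an unknown horizon}\label{sec5}

A large state need not be the opponent's doing, since the observed regimes may explain it. Thresholds that take this into account improve Theorem \ref{thm-uniform}.

\begin{theorem}\label{thm-upper}
Let (A1)--(A2) hold.
\begin{description}
\item[(i)] If all $C_k$ and $D_k$ vanish, there is a strategy with $\Reg_T\le K(1+|x|^2)\log(e+T)$ for all $T$.
\item[(ii)] In general, for every $p\in(2,\kappa)$ there is a strategy with $\Reg_T\le K_p\big(|x|^2+(1+T)^{2/p}\big)$ for all $T$.
\end{description}
\end{theorem}
\begin{proof}
(i) Let $\dot\Xi=\hat A\Xi+\Xi\hat A^\top+\sigma\sigma^\top$ with $\Xi(0)=xx^\top$, and put $\rho=1+\tr\Xi$. Then $|\dot\rho|\le K\rho$. Given $\alpha$, the vector $\bar X(t)$ is Gaussian with second moment matrix $\Xi(t)$. Hence $\E\rho\le K(1+|x|^2)$ and $\E[\exp(|\bar X|^2/(4\rho))\mid\alpha]\le\sqrt e$. For the threshold $r=64\rho\log(e+t)$ it follows that
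\[
\E\big[|\bar X|^2\one_{\{4|\bar X|^2>r\}}\mid\alpha\big]\le K\rho\,(e+t)^{-2}.
\]
So $\Upsilon\le K(1+|x|^2)$ in \eqref{exo}, and Proposition \ref{prop-master} applies.

(ii) Since $\mathcal G_pw$ increases with $p$, there are $w\in\mathcal W$ and $\beta>0$ with $\mathcal G_pw\le-3\beta w$. Modify $w$ in the unit ball so that it is smooth and comparable to $1+|x|^2$. The function $h(x,i)=\sum_j\pi_{ij}w(x,j)/w(x,i)$ is then bounded.

In an arbitrary play, let $\mathfrak a$ be the drift of $w(X,\alpha)$ between jumps, and let $\mathfrak b$ be the density of its continuous quadratic variation. Since $|\nabla w|\le K(1+|x|)$ and $|\nabla^2w|\le K$, Young's inequality gives
\begin{equation}\label{wdrift}
\mathfrak a+\frac{p-2}{4w}\,\mathfrak b+hw\le-2\beta w+K_3(1+|v|^2).
\end{equation}
Define $\rho$ by $\rho(0)=1$ and
\[
\dot\rho=1-\big(\beta+h(X,\alpha)\big)\rho\quad\text{between jumps},\qquad
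\rho(t)=\rho(t-)\frac{w(X(t),\alpha_t)}{w(X(t),\alpha_{t-})}\quad\text{at jumps}.
\]
The compensator of the jumps is $h\rho\,dt$. So the total drift of $\rho$ is $1-\beta\rho$, whatever the players do, and $\E\rho\le K$. Put $m(t)=(1+t)^{2/p}$ and $r=m(1+\rho)$. This is a threshold with $\E r\le Km$.

It remains to check the second inequality in \eqref{tail}. The ratio $\zeta=w(X,\alpha)/\rho$ has no jumps. Set
\[
g(t,z)=\Big(\frac z{m(t)+z}\Big)^{p/2-1},\qquad\psi(t,\zeta)=\int_0^\zeta g(t,z)\,dz .
\]
Then $0\le g\le1$, $\psi_t\le0$ and $0\le zg_z\le(p/2-1)g$. The drift of the nonnegative process $\rho\,\psi(t,\zeta)$ is
\[
(1-\beta\rho)\psi+\rho\psi_t+g\big(\mathfrak a+(\beta+h)w-\zeta\big)+\frac{g_z\mathfrak b}{2\rho}.
\]
The last term is at most $(p-2)g\mathfrak b/(4w)$. By \eqref{wdrift}, the drift is therefore at most
\[
-\beta gw+K_3|v|^2+(\psi-\zeta g+K_3g).
\]
Moreover,
\[
\psi-\zeta g+K_3g=\int_0^\zeta(K_3-z)g_z\,dz\le K_3\,g(t,K_3)\le K(1+t)^{2/p-1}.
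\]
Localization now gives
\[
\beta\,\E\int_0^tgw\le w(x,i)+K_3\,\E\int_0^t|v|^2+Km(t).
\]
On $\{|X|^2>r\}$ we have $\zeta\ge cm$, and hence $gw\ge c|X|^2$. So \eqref{tail} holds with $\Upsilon=K(|x|^2+m)$, and Proposition \ref{prop-master} applies.
\end{proof}

For the lower bounds we use one of the following conditions.

\medskip
\textbf{(A3).} All $C_k$ and $D_k$ vanish, and every $\sigma(i)$ is invertible.

\medskip
\textbf{(A4).} All $D_k$ vanish. For every $i$, the matrix $\sigma(i)$ is invertible, $B_2(i)$ has rank $n$, and $\sum_k\la C_k(i)x,y\ra^2\ge c|x|^2|y|^2$ for all $x,y\in\mathbb R^n$.
\medskip

In both cases $N=R$ and $\hat C_k=C_k$. Write $\Sigma(x,i)=(\sigma,C_1x,\dots,C_dx)$, so that the noise in \eqref{state} is $\Sigma(X,\alpha)\,dW$. A superscript $+$ on a matrix denotes its Moore--Penrose inverse. The next lemma says that a strategy with small regret cannot react to a deviation that looks like a not too unlikely fluctuation of the noise.

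\begin{lemma}\label{lem-change}
Assume (A3) or (A4). In the reference play of Lemma \ref{lem-window}, let $\tau\in[t_0,t_0+\ell]$. Let $\theta$ be bounded and $\bar v$ square integrable, both progressively measurable and supported in $[t_0,\tau]$, with $B_2\bar v=\Sigma(\bar X,\alpha)\theta$. Suppose that
\[
\frac{d\QQ}{d\PP}\triangleq\exp\Big(\int_{t_0}^\tau\la\theta,dW\ra-\frac12\int_{t_0}^\tau|\theta|^2dt\Big)\le\frac T\ell .
\]
Set
\[
\mathfrak g=\E_\QQ\Big[-\la P_\infty\bar X(\tau),\bar X(\tau)\ra+\int_{t_0}^\tau\la R_{22}\bar v,\bar v\ra dt\Big],\qquad
\mathfrak m=\E_\QQ\Big[|\bar X(\tau)|^2+\int_{t_0}^\tau|\bar v|^2dt\Big].
\]
Then $\mathfrak g\le K(\varrho+\sqrt{\mathfrak m\varrho})$. The constant $K$ does not depend on $\ell$. It depends on the bound for $\theta$ only under (A4).
\end{lemma}
\begin{proof}
Under $\QQ$, the process $W-\int\theta\,dt$ is a Brownian motion. The chain keeps its generator, because the density process is continuous. Put $\tilde v=\bar v+B_2^+\sum_{k\ge1}\theta_kC_kZ$, so that $B_2\tilde v=\Sigma(X,\alpha)\theta$. Under $\QQ$, the same process $X$ is the state of a play with controls $(u_1,u_2+\tilde v)$. Since $\varphi$ sees only $(X,\alpha)$, this play is consistent with $\varphi$. Its deviation is $v+(0,\tilde v)$.

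Apply \eqref{stat} to this play at the horizon $\tau\in[T/2,T]$. The left-hand side is at most $\varrho$. The measures agree on $\mathcal F_{t_0}$, so the integral over $[0,t_0]$ is at least $-K\varrho$. By \eqref{window} and the bound on the density,
\[
\E_\QQ\Big[|Z(\tau)|^2+\int_{t_0}^\tau(|v|^2+|\tilde v-\bar v|^2)\,dt\Big]\le K\varrho .
\]
By the Cauchy--Schwarz inequality, the remaining terms of \eqref{stat} differ from $\mathfrak g$ by at most $K(\varrho+\sqrt{\mathfrak m\varrho})$.
\end{proof}

To obtain a bounded density we truncate. Suppose that $|\theta|\le k$ and $|\bar v|\le K(a+|\bar X|)$ on a final interval $[t_1,\tau]$ of fixed length. Switch $\theta$ and $\bar v$ off at the first time $\vartheta$ when the stochastic exponential of $\theta$, started at $t_1$, reaches a level $M_1>1$. The measures with and without truncation agree on $\mathcal F_{\vartheta\wedge\tau}$. By Chebyshev's inequality,
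\[
\QQ(\vartheta<\tau\mid\mathcal F_{t_1})=M_1\,\PP(\vartheta<\tau\mid\mathcal F_{t_1})\le e^{k^2(\tau-t_1)}/M_1 .
\]
Under either measure $\bar X$ has drift $\hat A\bar X+B_2\bar v$. So the \emph{final payoff} $-\la P_\infty\bar X(\tau),\bar X(\tau)\ra+\int_{t_1}^\tau\la R_{22}\bar v,\bar v\ra dt$ has conditional $L^2$ norm at most $K(1+a^2+|\bar X(t_1)|^2)$. Truncation therefore changes its conditional mean by at most
\begin{equation}\label{trunc}
K\big(1+a^2+|\bar X(t_1)|^2\big)\big(e^{k^2(\tau-t_1)}/M_1\big)^{1/2}.
\end{equation}

Under (A4), Player 2 will first make the state large and then convert its size into payoff. The next two lemmas prepare these stages.

\begin{lemma}\label{lem-eigen}
Under (A4) we have $\kappa<\infty$, and for every $p>\kappa$ there is $w\in\mathcal W$ with $\mathcal G_pw\ge0$.
\end{lemma}
\begin{proof}
For large $p$, ellipticity gives $\mathcal G_p|x|^2>0$. Given $w\in\mathcal W$, scale it so that $\min_{x,i}w/|x|^2=1$. At a minimum point, $\mathcal G_pw\ge\mathcal G_p|x|^2>0$. Hence $\kappa<\infty$.

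The rest is an argument of Krein--Rutman type. Identify $\psi_i=w(\cdot,i)^{p/2}$ with a function on real projective space, which is compact and connected (a point if $n=1$). There $\frac2p\mathcal A_i+\pi_{ii}$ induces an elliptic operator $\mathcal B_i$ with smooth coefficients, and
\[
w^{p/2-1}\mathcal G_pw=\mathcal B_i\psi_i+h_i(\psi),\qquad h_i(\psi)\triangleq\sum_{j\ne i}\pi_{ij}\psi_j^{2/p}\psi_i^{1-2/p}.
\]
For large $\beta$, the resolvent $(\beta-\mathcal B_i)^{-1}$ is compact on continuous functions and maps nonzero nonnegative functions to strictly positive ones. This follows from elliptic estimates and the strong maximum principle \cite{GT}. Put $(\mathcal T\psi)_i=(\beta-\mathcal B_i)^{-1}(\beta\psi_i+h_i(\psi))$.

For $\eps\in(0,1]$, apply Schauder's theorem to $\psi\mapsto(\mathcal T\psi+\eps)/\|\mathcal T\psi+\eps\|_\infty$ on the set $\{0\le\psi\le1\}$. This gives $\psi^\eps>0$ and $\nu_\eps\le K$ with $\|\psi^\eps\|_\infty=1$ and $\nu_\eps\psi^\eps=\mathcal T\psi^\eps+\eps$. The minima $m_i=\min\psi_i^\eps$ satisfy
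\[
\nu_\eps m_i\ge c\Big(\beta m_i+\sum_{j\ne i}\pi_{ij}m_j^{2/p}m_i^{1-2/p}\Big).
\]
Thus $\nu_\eps\ge c\beta$, and $m_i\ge cm_j$ whenever $\pi_{ij}>0$. By irreducibility, $m_i\ge cm_j$ for all $i,j$.

By compactness, a subsequence converges as $\eps\to0$ to a solution of $\nu\psi=\mathcal T\psi$ with $\nu>0$ and $\|\psi\|_\infty=1$. Some component is nonzero, hence strictly positive. The comparison of minima then shows that all components are positive. Elliptic regularity makes them smooth. Finally,
\[
\mathcal B_i\psi_i+h_i(\psi)=(1-\nu^{-1})\big(\beta\psi_i+h_i(\psi)\big).
\]
If $\nu<1$, then $\mathcal G_pw<0$, which contradicts $p>\kappa$. So $\mathcal G_pw\ge0$.
\end{proof}

\begin{lemma}\label{lem-amplify}
Assume (A4) and $\gamma>1$. For every $b>0$ there are $\tau_b>0$ and a bounded gain $G(t,j)$ with the following property. From every initial pair $(y,j)$, the solution of $dY=(\hat A+B_2G)Y\,dt+\sum_kC_kY\,dW_k$ satisfies
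\[
\E\Big[-\la P_\infty Y(\tau_b),Y(\tau_b)\ra+\int_0^{\tau_b}\la R_{22}GY,GY\ra dt\Big]\ge b|y|^2 .
\]
\end{lemma}
\begin{proof}
The Riccati equation for maximizing this payoff is
\[
\dot\Gamma=\Gamma\hat A+\hat A^\top\Gamma+\sum_kC_k^\top\Gamma C_k+\sum_j\pi_{ij}\Gamma(j)-\Gamma B_2R_{22}^{-1}B_2^\top\Gamma,\qquad\Gamma(0)=-P_\infty .
\]
As long as $\Gamma$ exists, completing the square shows that $\la\Gamma(s,j)y,y\ra$ is the maximal payoff for horizon $s$, and that a bounded linear feedback attains it. By Lemma \ref{lem-test}, a positive payoff is possible from $y=0$ at horizon $\tau_*$. So $\Gamma$ blows up by time $\tau_*$. Comparison with the zero control gives $\Gamma\ge-KI$. Hence the largest eigenvalue $\Lambda_s$ among the matrices $\Gamma(s,j)$ is unbounded.

Use $G=0$ on $[0,1]$, followed by the optimal feedback for horizon $s$. Since $\sum_kC_kYY^\top C_k^\top\ge c|Y|^2I$, the proof of \eqref{cov} gives $\E[Y(1)Y(1)^\top\one_{\{\alpha_1=j'\}}]\ge c|y|^2I$ for every $j'$. The payoff is therefore at least $(c\Lambda_s-K)|y|^2$. Choose $s$ so that $c\Lambda_s-K\ge b$.
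\end{proof}

\begin{theorem}\label{thm-price}
Let (A1)--(A2) hold, let $\gamma>1$, and fix an initial pair.
\begin{description}
\item[(i)] Under (A3), $c\log T\le\mathcal P(T)\le K\log T$ for all large $T$.
\item[(ii)] Under (A4), $2<\kappa<\infty$ and
\[
\lim_{T\to\infty}\frac{\log\mathcal P(T)}{\log T}=\frac2\kappa .
\]
\end{description}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm-upper}. For the lower bounds, take any strategy with $\varrho=1+\Reg_T^*<\infty$, and work in its reference play.

(i) Let $\ell=\max(1,\tau_*)$, take $t_0$ from Lemma \ref{lem-window}, and put $\tau=t_0+\tau_*$. Let $v^*$ be the function of $\alpha$ from Lemma \ref{lem-test}, shifted to $[t_0,\tau]$. Set
\[
\bar v=av^*\one_{\{\alpha_{t_0}=i_*\}},\qquad\theta=(\sigma^{-1}B_2\bar v,0,\dots,0).
\]
Under the corresponding measure, $\bar X$ is a copy of the turnpike plus the response to $\bar v$. Hence, before truncation,
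\[
\mathfrak g\ge\PP(\alpha_{t_0}=i_*)\,g_*a^2-K(1+a).
\]
Truncate with $t_1=t_0$ and $M_1=T/\ell$. Since $|\theta|\le Ka$, we can take $a^2=c\log T$ with $c$ so small that the last factor in \eqref{trunc} tends to zero. For large $T$ we then have $\mathfrak g\ge ca^2$ and $\mathfrak m\le Ka^2$. Lemma \ref{lem-change} gives $\varrho\ge c\log T$.

(ii) Fix $p>\kappa$, a function $w$ from Lemma \ref{lem-eigen}, and a small $\eta>0$. Put
\[
M=T^{1-\eta},\qquad\ell_1=K_4\log M,\qquad\ell=\ell_1+1+\tau_b .
\]
The constants $K_4$ and $b$ are chosen below. They do not depend on $T$, on $t_0$ or on the strategy, and $K_4$ does not depend on $\eta$. Take $t_0$ from Lemma \ref{lem-window}.

\emph{Step 1: making the state large.} Let $dY=\hat AY\,dt+\sum_kC_kY\,dW_k$ with $Y(t_0)=\bar X(t_0)$. Given $(\alpha,W_1,\dots,W_d)$, the vector $\bar X(t_0)$ is a nondegenerate Gaussian. So $Y$ almost surely never vanishes. For $t\ge t_0$ define
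\[
\theta_0=0,\qquad\theta_k=\frac p2\,\frac{\la C_kY,\nabla w(Y,\alpha)\ra}{w(Y,\alpha)},\quad k\ge1 .
\]
By (A4) and $\la y,\nabla w\ra=2w$, we have $c_1\le|\theta|\le K$ for some $c_1>0$. Let $\mathcal E$ be the stochastic exponential of $\theta$, started at $t_0$. In It\^o's formula for $\log(w(Y,\alpha)\mathcal E^{-2/p})$ the Brownian terms cancel, and we obtain
\begin{equation}\label{factor}
w(Y(t),\alpha_t)=w(Y(t_0),\alpha_{t_0})\,\mathcal E(t)^{2/p}\,\mathcal J(t)\exp\Big(\int_{t_0}^t\frac{\mathcal G_pw}{w}\,ds\Big).
\end{equation}
Here $\mathcal J$ is the purely discontinuous exponential martingale with $\mathcal J(t_0)=1$ that is multiplied by $w(Y,j)/w(Y,i)$ when $\alpha$ jumps from $i$ to $j$. These ratios are bounded. So the product of $\mathcal J$ with the stochastic exponential of any bounded kernel is a martingale.

Let $\varsigma$ be the first time $\mathcal E$ reaches $M$, and put $t_2=t_0+\ell_1$. Comparing $\mathcal E^{1/2}$ with the stochastic exponential of $\theta/2$, we get
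\[
\E\big[(\mathcal E\mathcal J)(t_2)\one_{\{\varsigma>t_2\}}\mid\mathcal F_{t_0}\big]
\le M^{1/2}\,\E\big[(\mathcal E^{1/2}\mathcal J)(t_2)\mid\mathcal F_{t_0}\big]\le M^{1/2}e^{-c_1^2\ell_1/8}.
\]
With $K_4=8/c_1^2$, this is at most $1/2$ for large $T$. Optional stopping then gives $\E[(\mathcal E\mathcal J)(\varsigma)\one_{\{\varsigma\le t_2\}}\mid\mathcal F_{t_0}]\ge1/2$.

Let $\QQ_1$ have density process $\mathcal E(t\wedge\varsigma)$. By \eqref{factor}, $\mathcal G_pw\ge0$ and \eqref{cov},
\[
\E_{\QQ_1}\big[|Y(\varsigma)|^2\one_{\{\varsigma\le t_2\}}\big]\ge cM^{2/p}.
\]
During one further unit of time, the conditional second moment of $Y$ decreases by at most a constant factor. Moreover, $\bar X-Y$ has mean zero given $\mathcal F_{t_0}$ and $(\alpha,W_1,\dots,W_d)$, and these data determine $Y$ and the density. Therefore $h(t)\triangleq\E_{\QQ_1}|\bar X(t)|^2\ge\E_{\QQ_1}|Y(t)|^2$, and
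\[
\int_{t_0}^{t_2+1}h(t)\,dt\ge cM^{2/p}.
\]

\emph{Step 2: bounding the cost of Step 1.} Let $t_1$ maximize $h(t)e^{-\eta t}$ on $[t_0,t_2+1]$. Then
\begin{equation}\label{large}
\int_{t_0}^{t_1}h\,dt\le\frac{h(t_1)}\eta,\qquad h(t_1)\ge\frac{cM^{2/p-\eta K_4}}{\log M}.
\end{equation}
We take $\eta<2/(pK_4)$, so that $h(t_1)\to\infty$ as $T\to\infty$. On $[t_0,t_1]$ use the kernel of Step 1, switched off at $\varsigma$, and set $\bar v=B_2^+\Sigma(\bar X,\alpha)\theta$. Since $|\bar v|\le K|\bar X|$, this interval contributes at least $-K_5h(t_1)/\eta$ to $\mathfrak g$. Choose $b=K_5/\eta+3$.

\emph{Step 3: converting size into payoff.} Put $\tau=t_1+\tau_b\le t_0+\ell$. On $[t_1,\tau]$ set $\bar v=G(t-t_1,\alpha)\bar X$, with $G$ from Lemma \ref{lem-amplify}, and $\theta=\Sigma(\bar X,\alpha)^+B_2\bar v$. This kernel is bounded independently of $T$, because $\Sigma\Sigma^\top\ge c(1+|x|^2)I$.

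Under the new measure, $\bar X$ follows the dynamics of Lemma \ref{lem-amplify} with independent additive noise. So the final payoff has conditional mean at least $b|\bar X(t_1)|^2-K$. Truncate at a level $M_1$, independent of $T$, for which \eqref{trunc} with $a=0$ is at most $1+|\bar X(t_1)|^2$.

The total density is at most $MM_1$, which is at most $T/\ell$ for large $T$. We also have
\[
\mathfrak g\ge2h(t_1)-K\ge h(t_1),\qquad\mathfrak m\le Kh(t_1).
\]
Lemma \ref{lem-change} and \eqref{large} give
\[
\varrho\ge c\,h(t_1)\ge\frac{c\,T^{(1-\eta)(2/p-\eta K_4)}}{\log T},
\]
uniformly over strategies. Let $\eta\downarrow0$ and then $p\downarrow\kappa$.
\end{proof}

Theorems \ref{thm-linear}(i) and \ref{thm-price} together prove \eqref{main}.

\begin{remark}
In Example \ref{ex-scalar} with $\sigma=1$, the price is of order $\log T$ for $\omega=0$. For $\omega\ne0$ it equals $T^{2\omega^2/(1+2\omega^2)+o(1)}$. So every exponent in $(0,1)$ occurs, although $P(T)$, $V_T$ and $\Theta_\infty$ do not depend on $\omega$.

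Under (A3), regime switching alone can give the turnpike power-law tails \cite{dSY}. The price is still logarithmic, because Player 1 observes the regimes that produce these tails.
\end{remark}

\begin{remark}
The lower bounds depend on the feedback information structure. A player who observed $W$ could compute $\bar X$ and use the open-loop control $\Theta_{1,\infty}\bar X$. Against $u_2=\Theta_{2,\infty}\bar X+u'$, formula \eqref{stat} and (A1)--(A2) give $J_T-V_T\le K+K\|u'\|-\delta\|u'\|^2$, so the regret is bounded. The price in \eqref{main} arises because a player who sees only the state and the regime cannot tell the opponent's moves from the noise.
\end{remark}

\end{document}
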